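\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[margin=1.0in]{geometry}

\newtheorem{mypro}{Proposition}
\newtheorem{mytho}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{mycor}{Corollary}

\def\bR{{\mathbb{R}}}
\def\bE{{\mathbb{E}}}
\def\eps{\varepsilon}
\def\btheta{{\boldsymbol\theta}}
\def\calG{{\cal G}}

\title{Realized volatility and moment estimators for Heston SDEs:\\
a short proof of consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Azencott, Ren and Timofeyev estimate the parameters of the Heston volatility SDE
from the empirical mean and lagged covariances of realized volatilities, computed
on windows of length $\eps$ cut into $J$ intervals. Their main theorem states that,
for $J\sim\eps^{-2}$ and a fixed initial volatility, these moments converge in
$L^2$ at speed $\eps^{1/2}$, and that the parameter estimators are consistent.

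We give a short proof based on It\^o's formula and the Burkholder--Davis--Gundy
inequality. It needs no transition density, stationary law or mixing estimate.
The same proof gives the speed $\eps^{1/2}$ in every $L^q$, and shows that
$J\sim\eps^{-1}$ is enough.
\end{abstract}

\section{Introduction}

In the Heston model \cite{Heston}, the rate of returns $R_t$ is observed and the
squared volatility $V_t$ is hidden. The parameters $\btheta=(\kappa,\theta,\gamma)$
of the volatility SDE must therefore be estimated from a proxy for $V_t$, such as
the realized volatility $Y_t^\eps$ computed from $J$ increments of $R$ in the window
$[t-\eps,t]$. Azencott, Ren and Timofeyev \cite{ART} take $N$ values of $Y_t^\eps$,
spaced $\Delta$ apart, and estimate $\btheta$ by a smooth function
$\hat\btheta^\eps$ of their empirical mean and two empirical covariances. Their main
result \cite[Theorem 3]{ART}\footnote{Our numbering and comments refer to the revised
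preprint, in which $N\sim\eps^{-3/2}$. For the first version, see section
\ref{sec:sizes}.} concerns a fixed starting point $V_0=y$ and the scheme
$J\sim\eps^{-2}$, $\Delta\sim\eps^{1/2}$, $N\sim\eps^{-3/2}$. It states that the
empirical moments have $L^2$ errors $O(\eps^{1/2})$, uniformly over bounded lags,
and that $P(\|\hat\btheta^\eps-\btheta\|\ge\eps^{1/3})=O(\eps^{1/3})$.

The argument in \cite{ART} starts from the Bessel transition density of $V_t$ and
the moments of non-central $\chi^2$ laws. It then treats polynomial functionals of
$V$ by induction, and bounds $Y_t^\eps-V_t$ by counting multi-indices. One estimate
on which it relies is incorrect, as we explain in section \ref{sec:moments}. The
earlier paper \cite{ART15} proves a general theorem of the same type for
\emph{stationary} processes whose moments up to order four decorrelate at an
integrable rate. To use it here, one would have to verify that hypothesis, prove
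the $L^4$ approximation of $V_t$ by $Y_t^\eps$, and transfer the conclusion to a
fixed starting point.

Our proof replaces the study of the law of $V$ by one identity, equation
\eqref{key}. It writes the centered product $V_tV_{t+v}$ as a sum of three terms.
Up to a decaying deterministic part, each is an It\^o integral whose integrand
decays exponentially into the past. An empirical average of such integrals is
again one It\^o integral, so it is bounded by a single use of the
Burkholder--Davis--Gundy (BDG) inequality. The lag, the discrete sampling and the
initial condition are all handled by this step. The same inequality bounds the
moments of $V_t$ and the error $Y_t^\eps-V_t$.

The ingredients have precedents. The use of BDG for local realized volatilities is
standard in high-frequency statistics; see Jacod and Rosenbaum
\cite[Section 4.1]{JR}, where the time horizon is fixed and the coefficients are made
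bounded by localization. Theorem \ref{thm:RV} is a version of that estimate which is
uniform in time. The two polynomials in \eqref{key} are eigenfunctions of the
generator of $V$, and eigenfunction martingales were used for estimation by Kessler
and S{\o}rensen \cite{KS}. Lemma \ref{lem:avg} is a continuous-time form of the
method of summing martingale projections, for which see Wu \cite{Wu}. For the
continuous, unlagged averages of $V_t$ and $V_t^2$, $L^q$ rates are derived from
It\^o's formula in, for instance, \cite[Lemmas B.3 and B.4]{NS}. Discretizing those
averages by H\"older continuity would cost $\Delta^{1/2}\sim\eps^{1/4}$, which is too
much here. Finally, the estimators, the sub-sampling scheme and the passage from
true to realized volatilities by H\"older's inequality are due to \cite{ART15,ART}.

Section \ref{sec:model} presents the model and its moment bounds. Realized
volatilities are treated in section \ref{sec:RV}, and empirical moments of true
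volatilities in section \ref{sec:moments}. The main theorem is proved in section
\ref{sec:main}. Sections \ref{sec:sizes} and \ref{sec:conc} contain comments which
are not needed for the proof.

\section{The Heston model}\label{sec:model}

\subsection{The joint SDEs and notation}
Let $B_t$ and $Z_t$ be standard Brownian motions for a common filtration $\calG_t$,
with correlation $\rho$. Fix $\kappa,\theta,\gamma>0$ and $\mu\in\bR$. Let
$(R_t,V_t)$ be the continuous adapted solution, with $V_t\ge0$, of
\begin{equation}\label{SDE}
dR_t=\mu\,dt+\sqrt{V_t}\,dZ_t,\qquad
dV_t=\kappa(\theta-V_t)\,dt+\gamma\sqrt{V_t}\,dB_t,
\end{equation}
where $R_0$ and $V_0=y>0$ are deterministic. We do not need the Feller condition
$2\kappa\theta>\gamma^2$ assumed in \cite{ART}.

We write $\|\cdot\|_q$ for the $L^q$ norm. Unless otherwise stated, $C$ is a constant
depending only on $q$, $y$ and $\btheta$, whose value may change at each occurrence.
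The notation $f\sim g$ means that $f/g$ stays between two positive constants.

For $q\ge2$, the BDG inequality \cite[Chapter IV, \S4]{RY} provides a universal
constant $c_q$ such that, for every progressively measurable $H$ with
$\int_s^tH_r^2\,dr<\infty$ almost surely,
\begin{equation}\label{BDG}
\Big\|\int_s^tH_r\,dB_r\Big\|_q
\le c_q\Big\|\int_s^tH_r^2\,dr\Big\|_{q/2}^{1/2}
\le c_q\Big(\int_s^t\|H_r\|_q^2\,dr\Big)^{1/2}.
\end{equation}
The second step is Minkowski's inequality. The same bound holds with $Z$ in place
of $B$.

\subsection{Moments and $L^q$-H\"older continuity}
Put $X_t=V_t-\theta$. Since $d(e^{\kappa t}X_t)=\gamma e^{\kappa t}\sqrt{V_t}\,dB_t$,
we have for $0\le s\le t$
\begin{equation}\label{X}
X_t=e^{-\kappa(t-s)}X_s+I(s,t),\qquad
I(s,t)=\gamma\int_s^te^{-\kappa(t-r)}\sqrt{V_r}\,dB_r .
\end{equation}

\begin{mypro}\label{pro:mom}
For all $q\ge2$ and $0\le s\le t<\infty$,
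\[
\|V_t\|_q\le C,\qquad \|V_t-V_s\|_q\le C\sqrt{t-s},\qquad
\|R_t-R_s\|_q\le|\mu|(t-s)+C\sqrt{t-s}.
\]
\end{mypro}

\begin{proof}
Let $S_q=\sup_{t\ge0}\|V_t\|_q$. The local martingale $e^{\kappa t}X_t$ is bounded
below on bounded time intervals, so it is a supermartingale by Fatou's lemma. Hence
$S_1\le y+\theta$. For $q\ge2$, \eqref{BDG} gives
\begin{equation}\label{I}
\|I(s,t)\|_q\le C\sqrt{S_{q/2}\,\min(1,t-s)} .
\end{equation}
Taking $s=0$ in \eqref{X}, we get $S_q\le y+\theta+C\sqrt{S_{q/2}}$. Thus $S_q$ is
finite for $q=2,4,8,\ldots$, and so for all $q$. The second bound follows from
\eqref{X}, \eqref{I} and $1-e^{-x}\le\sqrt x$. The third follows from \eqref{SDE}
and \eqref{BDG}.
\end{proof}

\section{$L^q$ speed of convergence of realized volatilities}\label{sec:RV}

For $0<\eps\le t$ and an integer $J\ge1$, the realized volatility is
\[
Y_t^\eps=\frac1\eps\sum_{j=1}^J(R_{t_j}-R_{t_{j-1}})^2,\qquad
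t_j=t-\eps+j\eps/J .
\]

\begin{mytho}\label{thm:RV}
For all $q\ge2$, $J\ge1$ and $0<\eps\le t<\infty$,
\[
\|Y_t^\eps-V_t\|_q\le C\big((1+\mu^2\eps)J^{-1/2}+\eps^{1/2}\big).
\]
\end{mytho}

\begin{proof}
For $t_{j-1}<s\le t_j$ put $D_s=R_s-R_{t_{j-1}}$. By Proposition \ref{pro:mom},
\[
M:=\sup_s\|D_s\|_{2q}\le C(1+|\mu|\sqrt\eps)\sqrt{\eps/J}.
\]
It\^o's formula, applied to each squared increment, gives
\[
Y_t^\eps-V_t=\frac{2\mu}\eps\int_{t-\eps}^tD_s\,ds
+\frac2\eps\int_{t-\eps}^tD_s\sqrt{V_s}\,dZ_s
+\frac1\eps\int_{t-\eps}^t(V_s-V_t)\,ds .
\]
We have $\|D_s\sqrt{V_s}\|_q\le CM$ by H\"older's inequality. By \eqref{BDG} and
Proposition \ref{pro:mom}, the three terms thus have $L^q$ norms at most $2|\mu|M$,
$CM/\sqrt\eps$ and $C\sqrt\eps$. The first two add up to at most
$C(1+|\mu|\sqrt\eps)^2J^{-1/2}$, which proves the bound.
\end{proof}

\section{Empirical moments of squared volatilities}\label{sec:moments}

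\subsection{Averages of It\^o integrals}

\begin{mylem}\label{lem:avg}
Let $q\ge2$, $0<\Delta\le1$, $\tau\ge0$ and $\tau_k=\tau+k\Delta$. For
$k=1,\ldots,n$, let
\[
\xi_k=a_k+\int_0^{\tau_k}H_k(s)\,dB_s,\qquad
|a_k|\le Ae^{-\kappa\tau_k},\qquad \|H_k(s)\|_q\le Ae^{-\kappa(\tau_k-s)},
\]
where $a_k$ is deterministic and $H_k$ is progressively measurable. Then
$\|\frac1n\sum_{k=1}^n\xi_k\|_q\le CA/\sqrt{n\Delta}$.
\end{mylem}

\begin{proof}
Let $g(s)=\sum_{k=1}^ne^{-\kappa(\tau_k-s)}\mathbf 1_{\{s\le\tau_k\}}$. Write the sum
of the $n$ integrals as one integral and apply \eqref{BDG}:
\[
\Big\|\sum_{k=1}^n\xi_k\Big\|_q\le A\,g(0)+c_qA\Big(\int_0^\infty g(s)^2\,ds\Big)^{1/2}.
\]
Summing a geometric series gives $g\le(1-e^{-\kappa\Delta})^{-1}\le C/\Delta$.
Moreover $g(0)\le n$ and $\int_0^\infty g\le n/\kappa$. Hence both $g(0)^2$ and
$\int_0^\infty g^2$ are at most $Cn/\Delta$, and it remains to divide by $n$.
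\end{proof}

\subsection{Mean and lagged covariances}
Define
\[
b=\frac{\gamma^2}{2\kappa},\qquad m_1=\theta,\qquad K(v)=b\,\theta e^{-\kappa v}.
\]
The next proposition shows in particular that $m_1$ and $K(v)$ are the asymptotic
mean and lagged covariances of $V_t$.

\begin{mypro}\label{pro:LLN}
For all $q\ge2$, $0<\Delta\le1$, $n\ge1$ and $v\ge0$,
\[
\Big\|\frac1n\sum_{k=1}^nV_{k\Delta}-\theta\Big\|_q\le\frac C{\sqrt{n\Delta}},
\qquad
\Big\|\frac1n\sum_{k=1}^nV_{k\Delta}V_{k\Delta+v}-\theta^2-K(v)\Big\|_q
\le\frac C{\sqrt{n\Delta}} .
\]
Moreover $\bE[V_t]\to\theta$ and $\bE[V_tV_{t+v}]\to\theta^2+K(v)$ as $t\to\infty$.
\end{mypro}

\begin{proof}
Put $Q_t=X_t^2-2bX_t-b\theta$. Since $\gamma^2V_t=2\kappa b(X_t+\theta)$, It\^o's
formula gives
\[
dQ_t=-2\kappa Q_t\,dt+2\gamma(X_t-b)\sqrt{V_t}\,dB_t .
\]
Let $\nu=e^{-\kappa v}$. By \eqref{X}, $V_{t+v}=\theta+\nu X_t+I(t,t+v)$. Multiply by
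$V_t=\theta+X_t$ and substitute $X_t^2=Q_t+2bX_t+b\theta$ to obtain
\begin{equation}\label{key}
V_tV_{t+v}-\theta^2-K(v)=(\theta+\nu\theta+2\nu b)\,X_t+\nu\,Q_t+V_t\,I(t,t+v).
\end{equation}
The three processes on the right are
\begin{align*}
X_t&=e^{-\kappa t}X_0+\int_0^te^{-\kappa(t-s)}\,\big[\gamma\sqrt{V_s}\,\big]\,dB_s,\\
Q_t&=e^{-2\kappa t}Q_0+\int_0^te^{-2\kappa(t-s)}\,
      \big[2\gamma(X_s-b)\sqrt{V_s}\,\big]\,dB_s,\\
V_t\,I(t,t+v)&=\int_0^{t+v}e^{-\kappa(t+v-s)}\,
      \big[\gamma\mathbf 1_{\{s>t\}}V_t\sqrt{V_s}\,\big]\,dB_s .
\end{align*}
Each bracket is progressively measurable in $s$. Its $L^q$ norm is at most $C$, by
Proposition \ref{pro:mom} and H\"older's inequality. At the times $t=k\Delta$, Lemma
\ref{lem:avg} therefore applies to the first two processes with $\tau=0$, and to the
third with $\tau=v$. The result for $X$ is the first bound. Since $0<\nu\le1$, the
three results and \eqref{key} give the second bound. The three integrals have mean
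zero, so taking expectations gives the two limits.
\end{proof}

\noindent
\textbf{Remark.} At this point the proof in \cite{ART} uses its Theorem 2 to assert
that the single product $V_tV_{t+v}$ tends in $L^2$ to the constant $\theta^2+K(v)$.
This cannot hold. For $v=0$ it would give $V_t\to(\theta^2+K(0))^{1/2}>\theta$ in
$L^2$, whereas $\bE[V_t]\to\theta$. Proposition \ref{pro:LLN} replaces that step.

\section{Observable estimators of the Heston parameters}\label{sec:main}

\subsection{Definition of the estimators}
Let $W_k=Y_{k\Delta}^\eps$ for $k=1,\ldots,N$. For a lag $u\ge0$, let $U$ be an
integer closest to $u/\Delta$. When $\eps\le\Delta$ and $U<N$, the moment estimators
of \cite{ART} are defined by
\[
\hat m^\eps=\frac1N\sum_{k=1}^NW_k,\qquad
\hat K^\eps(u)=\frac1{N-U}\sum_{k=1}^{N-U}W_kW_{k+U}-(\hat m^\eps)^2 .
\]
For fixed $u>0$, consider the smooth map
\[
\Phi(m,k_0,k_1)=\Big(\ell,\;m,\;\sqrt{2k_0\ell/m}\Big),\qquad
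\ell=\frac1u\log\frac{k_0}{k_1},
\]
on the open set ${\cal O}=\{m>0,\ k_0>k_1>0\}$. The point $p=(m_1,K(0),K(u))$ lies in
$\cal O$, and $\Phi(p)=\btheta$. The parameter estimator is
\[
\hat\btheta^\eps=\Phi(\hat p),\qquad
\hat p=\big(\hat m^\eps,\hat K^\eps(0),\hat K^\eps(u)\big).
\]
It may be given any value when $\hat p\notin\cal O$.

\subsection{Consistency and speeds of convergence}

\begin{mytho}\label{thm:main}
Let $q\ge2$, $J\ge1$ and $u\ge0$. Assume $0<\eps\le\Delta\le1$, $\mu^2\eps\le1$ and
$U<N$, and put
\[
\eta=J^{-1/2}+\eps^{1/2}+\Delta+\big((N-U)\Delta\big)^{-1/2}.
\]
Then
\begin{equation}\label{mombound}
\|\hat m^\eps-m_1\|_q\le C\eta,\qquad \|\hat K^\eps(u)-K(u)\|_q\le C\eta .
\end{equation}
If $u>0$, there is a constant $C_u$, depending only on $q,y,\btheta,u$, such that
\begin{equation}\label{probbound}
P\big(\|\hat\btheta^\eps-\btheta\|_{\bR^3}\ge\delta\big)\le C_u(\eta/\delta)^q
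\qquad\text{for all }0<\delta\le1 .
\end{equation}
\end{mytho}

\begin{proof}
Theorem \ref{thm:RV} gives $\|W_k-V_{k\Delta}\|_{2q}\le C(J^{-1/2}+\eps^{1/2})$. With
Proposition \ref{pro:mom}, this bounds $\|W_k\|_{2q}$ and $\|\hat m^\eps\|_{2q}$ by
$C$. With Proposition \ref{pro:LLN}, it gives $\|\hat m^\eps-\theta\|_{2q}\le C\eta$,
and hence the first bound in \eqref{mombound}.

Now put $n=N-U$ and $v=U\Delta$, and write
\begin{align*}
\hat K^\eps(u)-K(u)
={}&\frac1n\sum_{k=1}^n\big(W_kW_{k+U}-V_{k\Delta}V_{k\Delta+v}\big)
   +\big(\theta^2-(\hat m^\eps)^2\big)\\
&+\Big(\frac1n\sum_{k=1}^nV_{k\Delta}V_{k\Delta+v}-\theta^2-K(v)\Big)
   +\big(K(v)-K(u)\big).
\end{align*}
Each of the four terms has $L^q$ norm at most $C\eta$. For the first two, use the
bounds just obtained and
\[
\|FG-F'G'\|_q\le\|F-F'\|_{2q}\|G\|_{2q}+\|F'\|_{2q}\|G-G'\|_{2q}.
\]
For the third, use Proposition \ref{pro:LLN}. For the fourth, use $|v-u|\le\Delta$
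and $|K'|\le\kappa b\theta$. This proves \eqref{mombound}.

Applying \eqref{mombound} at the lags $0$ and $u$, we see that
$\|\hat p-p\|_{\bR^3}$ has $L^q$ norm at most $C\eta$. Choose $\Lambda$ so large that
the ball of center $p$ and radius $1/\Lambda$ lies in $\cal O$, and that $\Phi$ is
$\Lambda$-Lipschitz on this ball. Then $\|\hat p-p\|_{\bR^3}<\delta/\Lambda$ implies
$\|\hat\btheta^\eps-\btheta\|_{\bR^3}<\delta$, and \eqref{probbound} follows from
Markov's inequality.
\end{proof}

Theorem 3 of \cite{ART} is the case $q=2$, $J\sim\eps^{-2}$ of the following
statement.

\begin{mycor}\label{cor}
Let $\Delta\sim\eps^{1/2}$, $N\sim\eps^{-3/2}$ and $J\ge c/\eps$ for some $c>0$. Fix
$q\ge2$ and $L>0$. For all small enough $\eps$ and all $0\le u\le L$,
\[
\|\hat m^\eps-m_1\|_q\le C\eps^{1/2},\qquad
\|\hat K^\eps(u)-K(u)\|_q\le C\eps^{1/2}.
\]
For each fixed $u>0$ and all small enough $\eps$,
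\[
P\big(\|\hat\btheta^\eps-\btheta\|_{\bR^3}\ge\eps^{1/3}\big)\le C_u\,\eps^{q/6},
\]
so that $\hat\btheta^\eps\to\btheta$ in probability. Here $C$ and $C_u$ also depend
on the constants in the sub-sampling scheme.
\end{mycor}

\begin{proof}
Uniformly in $u\le L$ we have $U=O(\eps^{-1/2})$, so $(N-U)\Delta\sim\eps^{-1}$ for
small $\eps$. Theorem \ref{thm:main} then applies with $\eta=O(\eps^{1/2})$. Take
$\delta=\eps^{1/3}$.
\end{proof}

\section{Partition sizes and observation time}\label{sec:sizes}

Theorem 1 of \cite{ART} bounds $\|Y_t^\eps-V_t\|_q$ by a multiple of
$J^{-1/q}+\eps^{1/2}$, for even $q$ and bounded $t$. The case $q=4$ is the reason for
the choice $J\sim\eps^{-2}$ made there. Theorem \ref{thm:RV} contains that result. It
also gives the upper bound of order $J^{-1/2}+\eps^{1/2}$ in $L^4$ which was
conjectured in \cite{ART} from simulations. With $J\sim\eps^{-1}$, the accuracy
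$\eps^{1/2}$ is reached with $NJ\sim\eps^{-5/2}$ observed returns instead of
$\eps^{-7/2}$.

\smallskip\noindent
\textbf{Remark.} The first version of \cite{ART} stated the main theorem, as its
Theorem 4, with $\Delta\sim\eps^{1/2}$ and $N\sim\eps^{-1}$. The later change to
$N\sim\eps^{-3/2}$ is necessary. Take $g$ as in Lemma \ref{lem:avg}, with $\tau=0$
and $n=N$. Then
$\sum_kX_{k\Delta}=g(0)X_0+\gamma\int_0^{N\Delta}g(s)\sqrt{V_s}\,dB_s$.
We have $\bE[V_s]\ge\min(y,\theta)$, and
$\int_0^{N\Delta}g\ge N(1-e^{-\kappa/2})/(2\kappa)$ when $N\Delta\ge1$. The It\^o
isometry and the Cauchy--Schwarz inequality then give
$\|\frac1N\sum_kX_{k\Delta}\|_2\ge c'/\sqrt{N\Delta}$ with $c'>0$. For $J\ge c/\eps$
and small $\eps$, Theorem \ref{thm:RV} yields
$\|\hat m^\eps-m_1\|_2\ge c'/\sqrt{N\Delta}-C\eps^{1/2}$. The speed $\eps^{1/2}$ thus
requires an observation time $N\Delta$ of order at least $\eps^{-1}$.

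\section{Conclusions}\label{sec:conc}

The consistency theorem of \cite{ART} follows from inequality \eqref{BDG}, applied
in turn to the volatility, to the squared increments of the returns, and to the
empirical averages of \eqref{key}. The proof never changes the initial law or
computes a covariance between two lagged products. Its bounds hold in every $L^q$,
and the constants in \eqref{mombound} depend neither on the lag nor on the
correlation $\rho$.

\end{document}
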